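# Optimal Stability of Federated Averaging on Compact Smooth Submanifolds and the Parity of the Number of Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods on a compact submanifold often fuse local models by averaging and projecting. This step is Lipschitz while the models are close, but heterogeneous data can drive them apart. We ask how stable any symmetric rule that respects consensus can then be. A rule has exponent $p$ if perturbations of size $\epsilon$ can move its output by $s$ only with probability $O((\epsilon/s)^p)$. We determine the best exponent on real Grassmannians and rotation groups, and determine it exactly or within two on Stiefel manifolds. The answer depends on the parity of the number $n$ of clients. On $\mathrm{St}(d,k)$ with $k\ge2$, projected averaging is suboptimal exactly when $n$ and $d-k$ are both odd. For a principal direction in $\mathbb R^d$, the best exponent is $2$ for even $n$ and $d$ for odd $n$, and a simple algorithm attains $d$. On any compact connected submanifold, a rule that is Lipschitz in mean square exists if and only if the fundamental group is abelian of finite order prime to $n$.

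## 1 Introduction

In federated learning (FL) over a submanifold $\mathcal M\subset\mathbb R^{d\times k}$, the server must turn $n$ local models into one point of $\mathcal M$. Zhang, Hu, So and Johansson [1] replaced the tangent-space averages of [2] by a Euclidean average and the nearest-point projection $\mathcal P$. With unit server step size, this is the *projected mean*

$$A_0(x_1,\dots,x_n)=\mathcal P\Big(\frac1n\sum_{i=1}^n x_i\Big).\tag{1}$$

They note that $\mathcal P$ can be set-valued and non-Lipschitz, and they choose steps short enough to keep the average in a tube where neither happens. After long local training, or in one-shot schemes for principal component analysis (PCA) such as [4], the local models need not be close. Rounding, quantization or noise in the uploads can then move (1) by a constant.

Is this instability caused by the projection, or does every way of averaging suffer from it equally? There are three difficulties. **(i)** Classical impossibility theorems give a point of discontinuity, but do not say how often a rule is unstable. **(ii)** A lower bound must cover randomized rules and rules with no regularity. **(iii)** A rule that beats (1) must behave very differently from it away from consensus.

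### 1.1 Contributions

**1)** We find the optimal stability exponent for the manifolds of PCA, up to an additive gap of two in some Stiefel cases (Theorem 4.4). In particular, we decide for all $d\ge3$, $k<d$ and $n\ge3$ whether (1) is optimal on $\mathrm{St}(d,k)$.

**2)** We give an algorithm that aggregates an odd number of principal directions. On every input, inverse-polynomial perturbations destabilize it with probability at most $2^{-d}$. For an even number, every rule fails on some input with inverse-polynomial probability (Theorem 4.1).

**3)** We characterize the manifolds on which some rule is globally Lipschitz in mean square (Corollary 4.5).

**4)** We show that beating (1) on a Stiefel manifold forces a rule to give up resistance to a single outlier (Theorem 4.2).

### 1.2 Related work

**Federated learning on manifolds.** Tangent-space averaging is used in [2], and projected averaging in [1] and recently in [3]. Averaging projectors and extracting the top eigenspace [4] is the rule (1) on a Grassmannian. These works study the convergence or statistical error of particular rules. They do not optimize stability over all rules.

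**Means and social choice.** Eckmann [5] showed that a continuous symmetric mean of $n$ points forces the homotopy groups to be abelian and uniquely divisible by $n$. We reuse his algebraic argument. See [6, 7] for its development in social choice, and [9] for the instability of majority rules. The closest quantitative work we know is that of Ellis [8], who bounds from below the dimension and measure of the singular sets of statistical maps, including measures of location on spheres. The value of the exponent on spheres should be credited to that work. To our knowledge, the other optimal exponents, and the rules that beat the projected mean, are new.

**Techniques.** Random translations of skeleta and retractions onto dual skeleta come from the theory of Sobolev maps [10, 11]. Our general construction uses the transfer of Kahn and Priddy [12, Ch. 4]. The scalar operation in our algorithm is the min-sum rule of coding theory [13].

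## 2 Preliminaries

Throughout, $n\ge3$, and $\mathcal M$ is a compact connected smooth submanifold without boundary, of dimension $m\ge1$. Norms are Frobenius norms. Further notation is in Appendix A.1.

### 2.1 Manifolds and proximal smoothness

As in [1], fix $\gamma>0$ such that $\mathcal P$ is single-valued at distance less than $2\gamma$ from $\mathcal M$. It is continuous there, and $2$-Lipschitz at distance at most $\gamma$ [14]. Elsewhere we fix a Borel selection. By projecting segments, two continuous maps into $\mathcal M$ at uniform distance less than $2\gamma$ are homotopic.

For $d\ge3$ and $1\le k<d$, put $r=d-k$ and

$$\mathrm{St}(d,k)=\{x\in\mathbb R^{d\times k}:x^Tx=I_k\},\qquad \mathrm{Gr}(d,k)=\{xx^T:x\in \mathrm{St}(d,k)\}.$$

On $\mathrm{Gr}(d,1)$, the space of lines, we take $\gamma=1/\sqrt8$.

### 2.2 Aggregation rules

A *profile* is a tuple $\mathbf x=(x_1,\dots,x_n)\in\mathcal M^n$. Let $\Delta=\{(x,\dots,x):x\in\mathcal M\}$ be the consensus set, and let $\mu$ be the uniform probability measure on $\mathcal M^n$.

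**Definition 2.1 (Rule).** A *rule* is a Borel map $A:\mathcal M^n\to\mathcal M$ that is invariant under permutations of the clients, satisfies $A(x,\dots,x)=x$, and is continuous at each point of $\Delta$. It may depend measurably on an independent random seed, provided these properties hold for every seed.

**Definition 2.2 (Stability exponent).** Let $\omega_A(\mathbf x,\epsilon)$ be the diameter of the image under $A$ of the open $\epsilon$-ball around $\mathbf x$ in $\mathcal M^n$. The rule has *exponent* $p$ if, for $\mathbf x\sim\mu$ and some constant $C$,

$$\Pr\big(\omega_A(\mathbf x,\epsilon)>s\big)\le C(\epsilon/s)^p\qquad\text{for all }\epsilon,s>0.$$

We write $p^\star(\mathcal M,n)$ for the supremum of the exponents of all rules.

Larger exponents are better. Replacing $\mu$ by a law with density bounded above and away from zero changes only constants. Diffeomorphisms of compact submanifolds are bi-Lipschitz, so $p^\star$ does not depend on the embedding.

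**Definition 2.3 (Outlier resistance).** A rule *resists one outlier* if, for some $\delta>0$, we have $\|A(\mathbf x)-x\|\le\gamma/4$ whenever $n-1$ entries of $\mathbf x$ are within $\delta$ of a point $x\in\mathcal M$.

The projected mean has this property when $n>8\operatorname{diam}(\mathcal M)/\gamma$.

## 3 Proposed algorithm

### 3.1 Algorithm description

Each client holds a line $x_i=q_iq_i^T\in\mathrm{Gr}(d,1)$, such as its leading principal direction. Define

$$\operatorname{ms}(t_1,\dots,t_n)=\Big(\prod_{i}\operatorname{sign}t_i\Big)\min_i|t_i|.$$

**Algorithm 1** (for odd $n$)

1. **Seed.** Draw a standard Gaussian matrix $G\in\mathbb R^{9d\times d}$ with rows $g_a$. Redraw it until its singular values lie in $[\sqrt d,5\sqrt d]$.
2. **Client $i$.** Send the unit vector $q_i$, with either sign.
3. **Server.** Compute $u_a=\operatorname{ms}(\langle g_a,q_1\rangle,\dots,\langle g_a,q_n\rangle)$ for each $a$, and $\psi=(G^TG)^{-1}G^Tu$.
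4. **Output** $\psi\psi^T/\|\psi\|^2$, or a fixed line if $\psi=0$.

After preprocessing $G$, one aggregation costs $O(nd^2)$ operations. With unit quaternions, the case $d=4$ aggregates rotations in $\mathrm{SO}(3)$.

### 3.2 Algorithm intuition and innovations

**1) No sign alignment.** Replacing one $q_i$ by $-q_i$ replaces $\psi$ by $-\psi$, so the output is well defined. It is symmetric in the clients. For odd $n$ we have $\operatorname{ms}(t,\dots,t)=t$, so a consensus at $q$ gives $\psi=q$. Since $\psi$ is continuous, Algorithm 1 is a rule.

**2) The role of parity.** Rotate one client's line by a half-turn while the others stay fixed. Doing this for each client in succession can be deformed into rotating all lines together, which gives the aggregate one half-turn. Half-turns count modulo two, and by symmetry all clients contribute equally. For even $n$ this is impossible, so the two-parameter deformation meets an instability. For odd $n$ it is possible if each client alone can turn the aggregate. The product of signs arranges this.

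## 4 Analysis

We begin with bounds that need no distribution on the profiles.

**Theorem 4.1.** Let $\mathcal M=\mathrm{Gr}(d,1)$, and take probabilities over the seed only.

(i) For odd $n$, Algorithm 1 satisfies, for every profile $\mathbf x$ and all $\epsilon,s>0$,
$$\Pr\big(\omega_A(\mathbf x,\epsilon)>s\big)\le\big(3000\,n\sqrt d\,\epsilon/s\big)^d.$$

(ii) For even $n$, every rule and every $0<\epsilon\le1$, some profile $\mathbf x$ satisfies $\Pr(\omega_A(\mathbf x,\epsilon)>\gamma)\ge c\,\epsilon^2/n^{3/2}$, where $c>0$ is absolute.

The next two theorems apply to general manifolds.

**Theorem 4.2 (Obstruction).** Let $A$ be a rule, $j\ge1$ and $p=j+1$. Suppose that either

(a) $\pi_j(\mathcal M)$ is not an abelian group on which multiplication by $n$ is bijective, or

(b) $\pi_j(\mathcal M)$ is nontrivial and $A$ resists one outlier.

Then, for $\mathbf x\sim\mu$,
$$\liminf_{\epsilon\to0}\epsilon^{-p}\Pr\big(\omega_A(\mathbf x,\epsilon)>\gamma\big)>0,\qquad \lim_{\epsilon\to0}\epsilon^{-p}\,\mathbb E\,\omega_A(\mathbf x,\epsilon)^p=\infty .$$
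In particular, $A$ has no exponent larger than $p$.

**Theorem 4.3 (Construction).** Let $2\le p\le m$ be an integer. Suppose that the groups $\pi_j(\mathcal M)$, $1\le j\le p-2$, have finite order prime to $n$, and that some map from $\mathcal M$ to a connected infinite loop space induces isomorphisms on these groups. Then some deterministic rule has exponent $p$ and equals $A_0$ in a neighborhood of $\Delta$.

Together with two cohomological obstructions, these give the main result.

**Theorem 4.4 (Optimal exponents).** The largest exponent of $A_0$ on $\mathrm{St}(d,k)$ is $r+1$. On $\mathrm{Gr}(d,k)$, it has no exponent larger than $2$. The values of $p^\star$ are as follows.

| Row | Manifold | $n$ even | $n$ odd |
|---|---|---|---|
| 1 | $\mathrm{St}(d,k)$, $k=1$ or $r$ even | $r+1$ | $r+1$ |
| 2 | $\mathrm{St}(d,d-1)\cong\mathrm{SO}(d)$ | $2$ | $4$ |
| 3 | $\mathrm{St}(d,k)$, $d$ even, $k$ odd, $3\le k\le d/2$ | $r+1$ | $d$ |
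| 4 | all other $\mathrm{St}(d,k)$ | $r+1$ | in $[2r,2r+2]$ |
| 5 | $\mathrm{Gr}(d,1)$ | $2$ | $d$ |
| 6 | $\mathrm{Gr}(d,2)$, $d\ge4$ | $2$ | $3$ |
| 7 | $\mathrm{Gr}(6,3)$ | $2$ | $4$ |
| 8 | $\mathrm{Gr}(d,k)$, $3\le k\le d/2$, $d\ge7$ | $2$ | $5$ |

In row 4 with $n$ odd, $p^\star=2r$ whenever $[r-k+2,r+1]$ contains no power of two.

Since $\mathrm{Gr}(d,k)\cong\mathrm{Gr}(d,d-k)$, the table covers all $k$. For each fixed $k$, the Stiefel value is exact for all $d$ outside a set of density zero. By Theorem 4.2(b) with $j=r$, no outlier-resistant rule beats $A_0$ on any $\mathrm{St}(d,k)$.

**Corollary 4.5.** A rule with $\mathbb E\,\omega_A(\mathbf x,\epsilon)^2=O(\epsilon^2)$ exists if and only if $\pi_1(\mathcal M)$ is abelian of finite order prime to $n$.

The analysis in [1] uses the Lipschitz property of $\mathcal P$ inside a tube to bound second moments. Corollary 4.5 identifies when an averaged version of that property can hold with no tube. On $\mathrm{SO}(d)$ and $\mathrm{Gr}(d,k)$, it can hold exactly when $n$ is odd.

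## 5 Examples

**kPCA.** The experiments of [1] use $\mathrm{St}(784,2)$ with $n=10$ and $\mathrm{St}(20,5)$ with $n=30$. The projected mean is optimal in both. With $31$ clients on $\mathrm{St}(20,5)$, its exponent stays at $16$ while the optimum rises to $20$. On $\mathrm{St}(785,2)$ with odd $n$, the two values are $784$ and $1566$.

**One principal direction.** Take $s=\gamma$ and $\epsilon=\gamma/(6000\,n\sqrt d)$ in Theorem 4.1. Algorithm 1 fails with probability at most $2^{-d}$. For even $n$, every rule fails on some profile with probability $\Omega(1/(n^{7/2}d))$.

## 6 Conclusions and limitations

On Stiefel manifolds, the instability of projected averaging is unavoidable for an even number of clients. For an odd number, better rules exist exactly when the first nontrivial homotopy group is $\mathbb Z/2$.

**Limitations.** The remaining cases of row 4 are determined only within two. Theorem 4.3 gives neither explicit constants nor an efficient algorithm. Our results concern stability under widely spread local models, and make no claim about statistical accuracy or convergence rates.

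## A Appendix

### A.1 Notations and cited facts

For compact $W\subset\mathcal M^n$, let $W^t$ be its closed $t$-neighborhood in $\mathcal M^n$. We apply $\mathcal P$ to tuples entry by entry. The symmetric group $S_n$ permutes the clients, and $K^{(j)}$ is the $j$-skeleton of a complex $K$. Constants $c,C>0$ may change between occurrences. Besides textbook results from [16], we use three facts.

**(F1)** [15] The manifold $\mathcal M^n$ has arbitrarily fine smooth, hence bi-Lipschitz, triangulations on which $S_n$ acts simplicially and for which all fixed-point sets are subcomplexes.

**(F2)** [16, §3.D] The manifold $\mathrm{St}(d,k)$ is $(r-1)$-connected. Its group $\pi_r$ is $\mathbb Z$ if $k=1$ or $r$ is even, and $\mathbb Z/2$ otherwise. A generator is $\iota(\theta)=[y,\theta]$, where $y$ is a fixed $(k-1)$-frame and $\theta$ ranges over the unit sphere $S^r$ of $y^\perp$. There is a cell structure in which all cells of positive dimension at most $2r$ have dimension in $[r,d-1]$.

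For $k\ge2$ and odd $r\ge3$, set $\nu=2r+1$ if $d$ is odd, and $\nu=\min\{2r+1,d-1\}$ if $d$ is even. Then $H_j$ is a finite $2$-group for $0<j<\nu$, and $H_\nu$ is infinite and finitely generated [17]. By [18], the same holds for the homotopy groups.

**(F3)** [12, Ch. 4] An $n$-sheeted covering $\kappa$ of a finite complex has a transfer $\kappa_!$ in every generalized cohomology theory. It is induced by a stable map and commutes with restriction to subcomplexes. In ordinary cohomology, $\kappa_!\kappa^*$ is multiplication by $n$.

### A.2 Preliminary lemmas

Fix a deterministic rule $A$. Let $A_\epsilon(\mathbf x)$ be the Euclidean average of $A(\mathbf y)$ with weight proportional to $(\epsilon-\|\mathbf y-\mathbf x\|)_+\,d\mu(\mathbf y)$. This map is continuous and symmetric, and

$$\|A_\epsilon(\mathbf y)-A(\mathbf x)\|\le\omega_A(\mathbf x,\delta)\quad\text{if }\|\mathbf y-\mathbf x\|+\epsilon\le\delta.\tag{2}$$

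Let $Z_\epsilon=\{\mathbf x:\operatorname{dist}(A_\epsilon(\mathbf x),\mathcal M)>\gamma\}$, and let $Z_\epsilon^+$ be its open $\epsilon$-neighborhood. For an integer $p\ge2$, call $A$ *$p$-thin* if $\liminf_{\epsilon\to0}\epsilon^{-p}\mu(Z^+_\epsilon)=0$.

**Lemma A.1.** The rule $A$ is $p$-thin if
$$\liminf_{\epsilon\to0}\epsilon^{-p}\mu\big(\omega_A(\cdot,\epsilon)>\gamma\big)=0\quad\text{or}\quad\liminf_{\epsilon\to0}\epsilon^{-p}\int\omega_A(\cdot,\epsilon)^p\,d\mu<\infty.$$

*Proof.* By (2), $\omega_A(\cdot,2\epsilon)>\gamma$ on $Z_\epsilon^+$. This settles the first case.

In the second case, the difference quotients of $A$ in charts are bounded in $L^p$ along a sequence of scales tending to zero. Hence $A\in W^{1,p}$. For $\mathbf y\in Z_\epsilon$, every value of $A$ is farther than $\gamma$ from $A_\epsilon(\mathbf y)$. For small $\epsilon$, the Poincaré inequality then shows that the mean of $\|\nabla A\|$ over the $2\epsilon$-ball around $\mathbf y$ is at least $c/\epsilon$. So the Hardy–Littlewood maximal function of $\|\nabla A\|$ is at least $c/\epsilon$ on $Z_\epsilon^+$. That function lies in $L^p$, which gives $\mu(Z_\epsilon^+)=o(\epsilon^p)$. ∎

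Call a compact $S_n$-invariant set $W\supset\Delta$ *admissible* if $\omega_A(\cdot,\delta)\le\gamma/2$ on $W$ for some $\delta>0$. By compactness, this holds if $A$ is continuous at every point of $W$. In particular, $\Delta$ is admissible.

**Lemma A.2.** Let $A$ be $p$-thin and $W$ admissible. There are a triangulation $K$ as in (F1), an invariant subcomplex $X\supset K^{(p)}\cup W$, and a continuous map $F:X\to\mathcal M$ such that

1. $\|F-A\|\le\gamma$ on $W$;
2. for each $\sigma\in S_n$, the maps $F\circ\sigma$ and $F$ are homotopic on $K^{(p-1)}$, relative to $K^{(p-1)}\cap\Delta$.

*Proof.* We may assume $\delta\le\gamma$. Take $K$ of mesh below $\delta/8$, and let $X$ be the union of $K^{(p)}$ and the closed simplices that meet $W$. Choose an invariant Lipschitz function $\chi$ with values in $[0,1]$, equal to $0$ on $W^{\delta/8}$ and to $1$ outside $W^{\delta/4}$. For $v$ in the ball of radius $\delta/8$ in the ambient space of $\mathcal M^n$, set
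$$\phi_v(\mathbf x)=\mathcal P(\mathbf x+\chi(\mathbf x)v).$$
This map sends $W^{\delta/4}$ into $W^{\delta/2}$. By (2), the latter set misses $Z_\epsilon$ when $\epsilon\le\delta/2$.

Draw $v,v'$ independently and uniformly from the ball. Consider the finitely many maps
$$K^{(p)}\ni\mathbf x\mapsto\phi_v(\mathbf x),\qquad K^{(p-1)}\times[0,1]\ni(\mathbf x,t)\mapsto\phi_{(1-t)\sigma v+tv'}(\mathbf x)\quad(\sigma\in S_n).\tag{3}$$
They have a common Lipschitz bound $L$. For $\mathbf x\notin W^{\delta/4}$, each value has density at most $C$ with respect to $\mu$. Indeed, the translation vector has bounded density, and the points of the tube that project into a set $S$ have volume at most $C\mu(S)$.

The parts of the domains with $\mathbf x\notin W^{\delta/4}$ have $\epsilon/(2L)$-nets of size $O(\epsilon^{-p})$. If a map in (3) meets $Z_\epsilon$, it sends a net point into $Z^+_\epsilon$. This has probability at most $C\epsilon^{-p}\mu(Z_\epsilon^+)$. By thinness, we can therefore fix $\epsilon\le\delta/2$ and $v,v'$ so that all maps in (3) miss $Z_\epsilon$.

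Put $F=\mathcal P\circ A_\epsilon\circ\phi_v$ on $X$. On $W$, the map $\phi_v$ is the identity, so (2) gives property 1. By symmetry, $F\circ\sigma^{-1}=\mathcal P\circ A_\epsilon\circ\phi_{\sigma v}$. On $K^{(p-1)}$, the homotopies (3) join all these maps to $\mathcal P\circ A_\epsilon\circ\phi_{v'}$, and they are constant on $\Delta$. This gives property 2. ∎

**Lemma A.3.** In Lemma A.2, let $1\le j<p$ and $\Gamma=\pi_j(\mathcal M)$. Then $\Gamma$ is abelian, multiplication by $n$ is bijective on it, and $F$ induces the map $(a_1,\dots,a_n)\mapsto n^{-1}\sum_i a_i$ on $\pi_j(X)=\Gamma^n$.

*Proof.* Since $X\supset K^{(p)}$, we have $\pi_j(X)=\pi_j(\mathcal M^n)=\Gamma^n$. Take a vertex $(x_0,\dots,x_0)\in\Delta$ as base point. By property 1, $F|_\Delta$ is homotopic to the identity of $\mathcal M$. We use the isomorphism it induces to identify the target group with $\Gamma$.

The homomorphism $h=F_*$ then satisfies $h(a,\dots,a)=a$. It is symmetric by property 2. Write $h_1(a)=h(a,1,\dots,1)$ in multiplicative notation. Then $h_1(a)$ commutes with $h_1(b)=h(1,b,1,\dots,1)$, and $a=h_1(a)^n=h_1(a^n)$. Thus $\Gamma$ is abelian and $h_1$ inverts multiplication by $n$. ∎

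### A.3 Proof of Theorem 4.1

**Part (i).** Fix $q_1,\dots,q_n$ and let $u(g)=\operatorname{ms}(\langle g,q_1\rangle,\dots,\langle g,q_n\rangle)$. We first bound the probability that $\Phi=G^Tu=\sum_a u(g_a)g_a$ is small, for an unconditioned Gaussian $G$.

The function $u$ is piecewise linear, and $u(tg)=tu(g)$ for all real $t$. So $g\mapsto u(g)g$ is at most two-to-one where $u\ne0$. Its absolute Jacobian is almost everywhere
$$|\det(uI+g\nabla u^T)|=2|u|^d.$$
A ball $S$ of radius $t$ has volume at most $(2\pi e/d)^{d/2}t^d$. The area formula therefore gives
$$\Pr\big(u(g)g\in S,\ |u(g)|\ge\theta\big)\le\big(t\sqrt{e/d}/\theta\big)^d.\tag{4}$$

Let $\Theta=\max_{a\ge2}|u(g_a)|$. Since $\Pr(|u(g)|\le\theta)\le n\theta$, we have
$$\mathbb E(n\Theta)^{-d}\le1+\int_1^\infty\lambda^{-(9d-1)/d}\,d\lambda\le2.$$
Take a union bound over the row that maximizes $|u(g_a)|$, and apply (4) conditionally on the other rows. This yields
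$$\Pr(\|\Phi\|\le t)\le18d\,\big(nt\sqrt{e/d}\big)^d.\tag{5}$$
The singular values of $G$ lie in $[\sqrt d,5\sqrt d]$ with probability at least $1-2e^{-d/2}\ge1/2$ [19, Thm. II.13]. Conditioning on this event at most doubles (5).

Now let $\|\mathbf x'-\mathbf x\|<\epsilon$. Choose signs with $\langle q_i,q_i'\rangle\ge0$, so that $\|q_i-q_i'\|\le\|x_i-x_i'\|$. The function $\operatorname{ms}$ is $1$-Lipschitz in the maximum norm. Hence
$$\|u-u'\|^2\le\sum_i\|G(q_i-q_i')\|^2\le25d\epsilon^2,$$
and $\|\psi-\psi'\|\le5\epsilon$. The distance between two lines is $\sqrt2$ times the sine of their angle. So the outputs differ by at most $5\sqrt2\,\epsilon/\|\psi\|$, and this bound also holds when $\psi'=0$.

Since $\|\psi\|\ge\|\Phi\|/(25d)$, we get $\omega_A(\mathbf x,\epsilon)\le354\,d\epsilon/\|\Phi\|$. Apply the doubled bound (5) with $t=354\,d\epsilon/s$, and use $354\sqrt e\,(36d)^{1/d}<3000$.

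**Part (ii).** Let $x(\theta)$ be the line through $e_1\cos\theta+e_2\sin\theta$. For $0\le\theta\le\pi$, this loop generates $\pi_1(\mathcal M)=\mathbb Z/2$. Put $w_i=\pi(e_1+\dots+e_i)\in\mathbb R^n$. The triangles with vertices $0,w_i,w_{i+1}$, for $1\le i<n$, form a disc. Its boundary consists of the staircase $0,w_1,\dots,w_n$ and the segment $[0,w_n]$.

Map the disc to $\mathcal M^n$ by $\theta\mapsto(x(\theta_1),\dots,x(\theta_n))$. This map is $\sqrt2$-Lipschitz, and the triangles have perpendicular sides of lengths $\pi\sqrt i$ and $\pi$. So the image has an $\epsilon/2$-net of size $O(n^{3/2}\epsilon^{-2})$.

Fix a seed and suppose that $\omega_A(\cdot,\epsilon)\le\gamma$ at every net point. Then $\|A_{\epsilon/2}-A\|\le\gamma$ on the image, so $\mathcal P\circ A_{\epsilon/2}$ is continuous on the disc. By symmetry, it sends the $n$ steps of the staircase to the same loop. As $n$ is even, their product is trivial. It sends the segment to a loop homotopic to $x(\cdot)$, which is a contradiction.

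Thus every seed fails at some net point. A union bound finishes the proof. ∎

### A.4 Proof of Theorem 4.2

Fix a seed and suppose that $A$ is $p$-thin. Under (a), this contradicts Lemma A.3 with $W=\Delta$.

Under (b), the set $W$ of profiles with at least $n-1$ equal entries is admissible. The map $y\mapsto F(y,x_0,\dots,x_0)$ stays within $5\gamma/4$ of $x_0$, so it is null-homotopic. By Lemma A.3, it induces a bijection of $\pi_j(\mathcal M)$. This contradicts the nontriviality of that group.

So $A$ is not $p$-thin for any seed. Lemma A.1 gives both conclusions for each seed, and Fatou's lemma gives them after averaging over seeds. ∎

### A.5 Proof of Theorem 4.3

**Step 1: Retraction onto a small complex.** Put $N=nm$ and $\delta=\gamma/8$. On $\Delta^\delta$, the rule $A_0$ is $2$-Lipschitz and within $3\delta$ of every $x_i$. Take $K$ as in (F1) with mesh below $\delta/2$. Let $U\subset\Delta^\delta$ be the union of the closed simplices that meet $\Delta^{\delta/2}$.

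Let $\Sigma=K^{(N-p)}$. In the barycentric subdivision, let $Y$ be the subcomplex spanned by the barycenters of simplices of dimension greater than $N-p$. Then $\dim Y=p-1$. The profiles with two equal entries form a subcomplex of dimension $N-m\le N-p$. They lie in $\Sigma$, so $S_n$ acts freely on $Y$.

Let $t(\mathbf x)$ be the total barycentric weight of $\mathbf x$ on the vertices of $Y$. It vanishes exactly on $\Sigma$. Discarding the other weights and renormalizing gives an equivariant retraction $\rho:\mathcal M^n\setminus\Sigma\to Y$, which keeps each point in its closed simplex. We have
$$\|\rho(\mathbf x)-\rho(\mathbf x')\|\le\frac{C\|\mathbf x-\mathbf x'\|}{t(\mathbf x)},\qquad\mu(t\le\lambda)\le C\lambda^p.\tag{6}$$
The second bound holds because each top simplex of the subdivision has exactly $p$ vertices in $Y$.

**Step 2: Extension of $A_0$ from $Y\cap U$ to $Y$.** Let $e:\mathcal M\to E$ be the given map. Passing to a Postnikov truncation, we may assume $\pi_j(E)=0$ for $j>p-2$. Then $e$ is $(p-1)$-connected. The homotopy classes $[\,\cdot\,,E]$ form the degree-zero part of a cohomology theory whose coefficient groups have finite order prime to $n$.

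Put $\bar Y=Y/S_n$ and $\bar Y_0=(Y\cap U)/S_n$. Let $S_{n-1}$ be the stabilizer of the first client. Consider the $n$-sheeted covering $\kappa:Y/S_{n-1}\to\bar Y$ and the map $\xi:Y/S_{n-1}\to\mathcal M$ given by $\xi(\mathbf x)=x_1$.

By (F3), $T=\kappa_!\kappa^*$ acts as multiplication by $n$ on the second page of the Atiyah–Hirzebruch spectral sequence. Hence $T$ is an automorphism of $[\bar Y,E]$, and likewise of $[\bar Y_0,E]$. Define
$$\alpha=T^{-1}\kappa_![e\circ\xi]\in[\bar Y,E].$$
Over $\bar Y_0$, the maps $\xi$ and $A_0\circ\kappa$ are within $3\delta$, hence homotopic. Therefore
$$\alpha|_{\bar Y_0}=T^{-1}\kappa_!\kappa^*[e\circ A_0]=[e\circ A_0].$$

By homotopy extension, $e\circ A_0$ extends from $\bar Y_0$ to $\bar Y$. Since $\dim\bar Y=p-1$ and $e$ is $(p-1)$-connected, the compression lemma [16, Lemma 4.6] shows that $A_0$ itself extends to a map $\bar Y\to\mathcal M$.

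Pull this map back to $Y$, approximate it by a Lipschitz map into the ambient space, average over $S_n$, and project. We obtain an invariant Lipschitz map $H:Y\to\mathcal M$ that is within $\delta$ of $A_0$ on $Y\cap U$.

**Step 3: The rule.** Take an invariant Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ on $\Delta^{\delta/4}$ and to $0$ outside $\Delta^{\delta/2}$. Set $A=A_0$ on $\Sigma$, and elsewhere
$$A=\mathcal P\big(\chi A_0+(1-\chi)\,H\circ\rho\big).$$
Where $\chi>0$, we have $\rho(\mathbf x)\in Y\cap U$ and $\|H\circ\rho-A_0\|\le2\delta$. Thus $\mathcal P$ is applied inside the tube.

The map $A$ is symmetric and equals $A_0$ near $\Delta$. If $\epsilon\le c\,t(\mathbf x)$, the $\epsilon$-ball around $\mathbf x$ misses $\Sigma$, and (6) gives $\omega_A(\mathbf x,\epsilon)\le C\epsilon/t(\mathbf x)$. For larger $\epsilon$, the same bound holds because $\mathcal M$ is bounded. The second part of (6) now gives exponent $p$. ∎

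### A.6 Proof of Theorem 4.4

As in Appendix A.4, if a rule is not $p$-thin for any seed, it has no exponent larger than $p$.

**The projected mean has exponent $r+1$ on $\mathrm{St}(d,k)$.** Let $S=\sum_ix_i$ have polar decomposition $S=xR$ and least singular value $\sigma_k$. For every $x'\in\mathrm{St}(d,k)$,
$$\langle S,x-x'\rangle=\tfrac12\operatorname{tr}\big(R(x-x')^T(x-x')\big)\ge\tfrac12\sigma_k\|x-x'\|^2.$$
If $x'=\mathcal P(S'/n)$, then $\langle S',x-x'\rangle\le0$. Hence $\|x-x'\|\le2\|S-S'\|/\sigma_k$, and $\omega_{A_0}(\mathbf x,\epsilon)\le4\sqrt n\,\epsilon/\sigma_k$.

For a fixed unit vector $v$, the vector $Sv$ is a sum of $n$ independent uniform points of $S^{d-1}$. Its density is bounded near zero. For odd $n$, this holds because zero is a regular value of the sum map, whose critical points have all summands parallel. For even $n\ge4$, it holds because the characteristic function is $O(\|\zeta\|^{-n(d-1)/2})$, hence integrable.

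If $\sigma_k\le t$, some $v$ in a $t$-net of $S^{k-1}$ has $\|Sv\|\le(n+1)t$. For small $t$, a union bound gives $\Pr(\sigma_k\le t)\le Ct^{1-k}t^d=Ct^{r+1}$, as required.

**The projected mean is no better.** The sum map $(S^r)^n\to\mathbb R^{r+1}$ vanishes and is a submersion at a regular $n$-gon. Restrict a local right inverse to a small sphere around zero, and apply $\iota$ to each entry. This gives a null-homotopic map $\beta:S^r\to\mathcal M^n$ such that $A_0$ is continuous at each point of its image and $A_0\circ\beta=\iota$.

Suppose $A_0$ were $(r+1)$-thin. Apply Lemma A.2 with $W=\Delta\cup S_n\beta(S^r)$. Then $\beta$ is null-homotopic in $X$, but $F\circ\beta\simeq\iota$. This is a contradiction.

In $\mathrm{Gr}(d,k)$, consider the projectors $yy^T+qq^T$ with $q$ a unit vector in a fixed plane orthogonal to $y$. They form a round circle that generates $\pi_1$. On their nonzero-centered averages, $\mathcal P$ is the radial projection onto this circle. The same argument shows that $A_0$ is not $2$-thin.

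**Even $n$, and row 1.** On Stiefel manifolds, Theorem 4.2(a) with $j=r$ gives $p^\star\le r+1$, and $A_0$ attains this. On Grassmannians, $\pi_1=\mathbb Z/2$ gives $p^\star\le2$. Theorem 4.3 with $E$ a point gives equality.

From now on, $n$ is odd.

**Rows 2 and 5.** Row 5 follows from Theorem 4.1(i) and from Theorem 4.2 with $\pi_{d-1}=\mathbb Z$. It includes $\mathrm{SO}(3)\cong\mathrm{Gr}(4,1)$. For $\mathrm{SO}(d)$ with $d\ge4$, we have $\pi_1=\mathbb Z/2$ and $\pi_2=0$, and $\pi_3$ is infinite and finitely generated. Apply Theorem 4.2 with $j=3$, and Theorem 4.3 with $p=4$ and $E=K(\mathbb Z/2,1)$.

**Rows 3 and 4.** Here $k\ge2$, $r\ge3$ is odd, and $m\ge2r+1$. By Freudenthal's theorem, $\mathcal M\to\Omega^\infty\Sigma^\infty\mathcal M$ is an isomorphism on $\pi_j$ for $j\le2r-2$. Fact (F2) and Theorems 4.2 and 4.3 give
$$\min\{2r,\nu+1\}\le p^\star\le\nu+1.$$
In row 3, $\nu+1=d\le2r$. In row 4, $\nu=2r+1$.

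**The exact value in row 4.** Assume that $[r-k+2,r+1]$ contains no power of two. In particular, $k\le r$. Suppose some deterministic rule is $2r$-thin, and take $F$ from Lemma A.2.

Deform the map $(\theta,\theta')\mapsto(\iota(\theta),\iota(\theta'),x_0,\dots,x_0)$ into $K^{(2r)}$ and compose it with $F$. Then deform the result into the $2r$-skeleton $Q$ of $\mathcal M$. By Lemma A.3, we obtain $f:S^r\times S^r\to Q$ that represents $\iota$ on each factor. So the nonzero class of $H^r(Q;\mathbb F_2)$ pulls back nontrivially to each factor.

We apply the Hopf construction as in [20, Ch. I, §5]. Let $D$ be the $(r+1)$-disc, and write the suspension of $Q$ as a union of cones $C_+\cup C_-$. Extend $f$ to maps $D\times S^r\to C_+$ and $S^r\times D\to C_-$. Attach $D\times D$ along these maps to obtain a complex $J$. Its reduced mod-$2$ cohomology lies in the degrees $[r+1,r+k]$ and $2r+2$.

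The suspended class $z\in H^{r+1}(J)$ lifts to classes $z_\pm\in H^{r+1}(J,C_\pm)$. These pull back to the generators of $H^{r+1}(D\times D,D\times S^r)$ and $H^{r+1}(D\times D,S^r\times D)$. So $z_+z_-$ generates $H^{2r+2}(J,C_+\cup C_-)$. Since $J$ has no cell of dimension $2r+1$, it follows that
$$\mathrm{Sq}^{r+1}z=z^2\ne0.$$

The operations $\mathrm{Sq}^{2^i}$ generate the Steenrod algebra. Hence one of them sends a class of degree in $[r+1,r+k]$ to the top class. This forces $2^i\in[r-k+2,r+1]$, a contradiction. Therefore $p^\star\le2r$.

**Rows 6 and 8.** By (F2), the bundle $\mathrm O(k)\to\mathrm{St}(d,k)\to\mathrm{Gr}(d,k)$ gives maps $\pi_j(\mathrm{Gr}(d,k))\to\pi_{j-1}(\mathrm O(k))$ that are bijective for $j<r$ and surjective for $j=r$.

In row 6, $\pi_2$ surjects onto $\mathbb Z$, so $p^\star\le3$. Theorem 4.3 with $E=K(\mathbb Z/2,1)$ gives equality.

In row 8, the first three homotopy groups are $\mathbb Z/2,\mathbb Z/2,0$, and $\pi_4$ surjects onto $\mathbb Z$. So $p^\star\le5$. The Stiefel–Whitney classes $(w_1,w_2)$ define a map to $K(\mathbb Z/2,1)\times K(\mathbb Z/2,2)$ that is an isomorphism on the first three groups. Theorem 4.3 gives equality.

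**Row 7.** The same map is an isomorphism on $\pi_1$ and $\pi_2$, so $p^\star\ge4$. Write $a=w_1$ and $b=w_2$. With $\mathbb F_2$ coefficients, $H^1$ has basis $a$ and $H^2$ has basis $a^2,b$. The complementary bundle has rank three, so the degree-four part of $(1+w_1+w_2+w_3)^{-1}$ vanishes:
$$a^4+a^2b+b^2=0.\tag{7}$$

Suppose some deterministic rule is $4$-thin, and take $F$ from Lemma A.2. Restriction from $\mathcal M^n$ to $X$ is bijective on cohomology in degrees below four, and injective in degree four. The classes $F^*a$ and $F^*b$ are symmetric and restrict to $a$ and $b$ on $\Delta$. Writing $a_i,b_i$ for the classes of the $i$th factor, we get
$$F^*a=\sum_ia_i,\qquad F^*b=\sum_ib_i+\text{a quadratic form in }a_1,\dots,a_n.$$
In the pullback of (7), the Künneth basis element $a_1^2b_2$ then has coefficient one. This contradiction gives $p^\star\le4$. ∎

### A.7 Proof of Corollary 4.5

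If such a rule exists, Theorem 4.2 with $j=1$ shows that $\pi_1$ is abelian and that multiplication by $n$ is bijective on it. As $\pi_1$ is finitely generated, it has finite order prime to $n$.

Conversely, it suffices to find a rule of exponent $3$, since integrating its tail bound gives $\mathbb E\,\omega_A^2=O(\epsilon^2)$. For $m\ge3$, use Theorem 4.3 with $E=K(\pi_1,1)$. For $m\le2$, the manifold is diffeomorphic either to $\mathrm{St}(3,1)$, or to $\mathrm{Gr}(3,1)$ with $n$ odd. Use $A_0$ in the first case and Algorithm 1 in the second. ∎
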